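# Inverting smooth bi-Lipschitz functions is as hard as following a line, with implications for deep residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that inverting a smooth bi-Lipschitz map $h:\mathbb R^d\to\mathbb R^d$, given a program for $h$, is equivalent under randomized polynomial-time reductions to Sink-of-Verifiable-Line, a search problem that is hard under cryptographic assumptions. This remains true when the bi-Lipschitz constant is at most $d^{\varepsilon}$ and only constant accuracy is required. In particular, exponentially ill-conditioned inversion reduces to well-conditioned inversion. We then consider compositions of near-identity functions, which are known to represent every such map that preserves orientation. We show that finding even a crude approximation of this form is at least as hard as Sink-of-Verifiable-Line. Moreover, unless simple stochastic games can be solved by polynomial-size circuits, some efficiently computable smooth bi-Lipschitz maps have no such approximation of polynomial size.

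## 1 Introduction

Each layer of a residual network (He et al., 2016) adds a learned correction to its input. If the corrections have Lipschitz constants at most $1/2$, the network can be inverted quickly, one layer at a time, by fixed point iteration. Invertible residual networks (Behrmann et al., 2019) rest on this fact.

Extending a theorem of Hardt and Ma (2017) about matrices, Bartlett, Evans and Long (2018) proved that, on a ball, every smooth orientation-preserving bi-Lipschitz map $h$ is a composition of such near-identity layers. They also proved that these compositions have no suboptimal critical points in function space. Their layers are defined using $h^{-1}$. Both the number of layers and the time needed to evaluate them by Newton's method are polynomial in the Lipschitz constant $\alpha$ of $Dh$. However, a short program can have an exponentially large $\alpha$. This leaves two questions. Does good conditioning by itself make $h(x)=0$ easy to solve? And does an efficiently computable, well-conditioned map have an efficient near-identity representation?

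Our first result identifies the complexity of solving $h(x)=0$. It is equivalent to Sink-of-Verifiable-Line (SVL), the problem of finding the end of an exponentially long sequence whose terms can be recognized and advanced one step at a time. SVL was introduced by Abbott, Kane and Valiant (2004). Bitansky, Paneth and Rosen (2015) proved that it is hard on average if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. It is also complete for the promise version of the class UEOPL of Fearnley et al. (2020), which contains P-matrix linear complementarity problems and simple stochastic games.

Our second result is that the answer to the second question is also negative, under the corresponding complexity assumptions.

Several lower bounds are known for related problems. Approximate Brouwer fixed points are hard to find (Hirsch, Papadimitriou and Vavasis, 1989; Rubinstein, 2016), and so are accurate local optima (Hubáček and Yogev, 2017; Fearnley et al., 2021). Those problems do not require an invertible map. Kornowski and Shamir (2021) give oracle lower bounds for nonsmooth minimization, and Yudin and Gasnikov (2026) do so for Gauss–Newton methods. Our results concern algorithms that can read the program for $h$. David, Romney and Schul (2024) study whether factorizations into maps of small distortion exist, without regard to computation.

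Our construction borrows the two-shear extension trick of Klee (1955), the pebbling recursion of Bennett (1989), and the fixed point instances of Hirsch et al. and Rubinstein. It restores borrowed registers in the manner of catalytic computation (Buhrman et al., 2014).

## 2 Notation and Definitions

Norms come from inner products unless marked otherwise, and $\|f\|_L$ is the Lipschitz constant of $f$. A bijection $h$ is *$M$-bi-Lipschitz* if $\|h\|_L,\|h^{-1}\|_L\le M$, and *$\alpha$-smooth* if $\|Dh\|_L\le\alpha$. A *program* for $h$ computes $h(x)$ to within $2^{-p}$, in time polynomial in its own length, $p$, and the length of the rational input $x$.

An instance of **Invert** consists of a program for an $\alpha$-smooth, $M$-bi-Lipschitz $h:\mathbb R^d\to\mathbb R^d$, the numbers $\alpha,M\ge1$, and an accuracy $\Delta>0$, all in binary. The task is to find $x$ with $\|h(x)\|\le\Delta$.

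An instance of **SVL** consists of circuits Next and Check, a string $\ell_0$, and an integer $T$ in binary. These define *labels* $\ell_{t+1}=\mathrm{Next}(t,\ell_t)$. It is promised that, for $t\le T$, $\mathrm{Check}(t,\ell)$ accepts exactly when $\ell=\ell_t$. The task is to find $\ell_T$.

A *register* is a space $\mathbb R^D$ with the norm $\|x\|^2=D^{-1}\sum_ix_i^2$. We measure closeness to $\mathbb Z^D$ by
$$\beta(x)=\Big(\frac1{\pi^2D}\sum_i\sin^2\pi x_i\Big)^{1/2}.$$
This function is 1-Lipschitz and at most $1/\pi$, and $\frac2\pi\operatorname{dist}(x,\mathbb Z^D)\le\beta(x)\le\operatorname{dist}(x,\mathbb Z^D)$.

A *step* replaces one register $u$ by $u+f$, where $f$ is a $C^1$ function of all the registers and is $\frac12$-Lipschitz in $u$. A step is an orientation-preserving diffeomorphism, and can be inverted by iteration.

Let $\chi$ be the $C^1$ function that is $0$ on $(-\infty,1]$, cubic on $[1,2]$, and $1$ on $[2,\infty)$. Put $\bar\chi=1-\chi$. The *clip* $\zeta_R$ is the odd function with derivative $\bar\chi(|t|/R)$, applied to vectors coordinatewise. It is the identity on $[-R,R]$ and is bounded by $2R$.

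We write $C$ for absolute constants. A dot denotes a first-order perturbation of a variable.

## 3 Inversion

**Theorem 1.** *For every fixed $\varepsilon>0$, the following problems are equivalent under randomized polynomial-time reductions: (a) SVL; (b) Invert; (c) Invert restricted to $M\le d^\varepsilon$, $\|h(0)\|\le M$ and $\Delta=1/4$.*

The loss $\frac12\|h(x)\|^2$ has a gradient of norm at least $\|h(x)\|/M$, so its only critical point is its global minimizer. The theorem shows that this is not enough for efficient optimization. Even halving $\|h(x)\|$ is as hard as SVL, since halving can be repeated.

The main work is in the following deterministic reduction.

**Theorem 2.** *From an instance of SVL of size $n$, one can compute in polynomial time a program for an orientation-preserving, $M$-bi-Lipschitz, $\alpha$-smooth $h:\mathbb R^d\to\mathbb R^d$, with $d$, $M$, $\|h(0)\|$ and $\log\alpha$ polynomial in $n$. From any $x$ with $\|h(x)\|\le1/4$, one can compute $\ell_T$ in polynomial time.*

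**Proof (of Theorem 1).** Appending coordinates on which $h$ is the identity turns Theorem 2 into a reduction from (a) to (c). Problem (c) is a special case of (b).

To reduce (b) to (a), let $\mu=1/(10\alpha M^3)$ and choose an integer $T\ge M\|h(0)\|/\mu$. The points $x_t=h^{-1}((1-t/T)h(0))$ satisfy $x_0=0$ and $\|x_{t+1}-x_t\|\le\mu$. Started within $1/(\alpha M)$ of $x_t$, Newton's method at least halves the error in each iteration. With finite differences for the Jacobian, it finds $x_t$ to any polynomial number of bits in polynomial time.

Let $\ell_t$ be the rounding of $x_t$ to a randomly shifted cubical grid whose cells have diameter at most $\mu$. By a union bound, with high probability a polynomial number of bits of $x_t$ determines $\ell_t$ for every $t\le T$.

The circuit Next runs Newton's method from $\ell_t$ towards $x_{t+1}$ and rounds. The circuit Check first estimates $\|h(\ell)-h(x_t)\|$ to within $M\mu/2$, and rejects if the estimate exceeds $2M\mu$. Otherwise $\|\ell-x_t\|\le3M^2\mu$, so it can compute $\ell_t$ and compare. Finally, Newton's method from $\ell_T$ solves the given instance. ∎

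Here is the plan for Theorem 2. The map $h$ is a composition of $n$ *levels*, acting on *blocks* $x_0,\dots,x_n$ of geometrically decreasing scale. Level $j$ tries to move $x_j$ close to the integer lattice, while the target value of $x_0$ is far from the lattice.

To be invertible, level $j$ must store a key. It uses $x_{j+1}$ for this if level $j+1$ has succeeded. Otherwise it uses a scratch register whose coordinate system is defined by a label. A level will fail only on inputs from which the label needed by the level above can be read, so $h$ can be evaluated without knowing the labels in advance. Each level covers twice as much of the line as the level below. The delicate point is to keep the Lipschitz constants of the levels from multiplying.

We need four lemmas, which are proved in the appendices.

**Lemma 3.** *In Theorem 2 we may assume that $n$ is large, that $T=2^n$, that labels have $n$ bits, and that $\ell_{t-1}$ can be computed from $(t,\ell_t)$ in polynomial time.*

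Call a function *explicit* if a program for it can be computed from the instance in polynomial time, and it and its derivative are $2^{\mathrm{poly}(n)}$-Lipschitz. Inverses of explicit steps are explicit, and so are compositions of polynomially many explicit maps.

**Lemma 4.** *There is an absolute constant $\delta\in(0,1/100)$ with the following property. If $D$ is a power of two exceeding a fixed polynomial in $K$, there are a linear isometry $A:\mathbb R^K\to\mathbb R^D$ and an 8-Lipschitz $\psi:\mathbb R^D\to\mathbb R^K$ such that $\|\psi(x)\|\le2\beta(x)$ and*
$$\psi(x+Ay)=\psi(x)+y\qquad\text{whenever }\beta(x)\le\delta,\ \|y\|\le\delta.\tag{1}$$
*Both maps are explicit when $D=\mathrm{poly}(n)$.*

Thus a register near the lattice can hold a vector, which we read with $\psi$ and change with $A$.

**Lemma 5.** *Let $\lambda<1/2$ and $n/\lambda^4\le D'=\mathrm{poly}(n)$. Each string $\sigma$ of at most $2n$ bits defines a $\mathrm{poly}(n)$-bi-Lipschitz diffeomorphism $O_\sigma$ of $\mathbb R^{D'}$. Given $\sigma$, it and its inverse are explicit. Given $u$, one can compute in polynomial time a list containing every $\sigma$ with $\beta(O_\sigma u)>\lambda$.*

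**Lemma 6.** *Let $\epsilon=\delta/100$. There is $k=O(n)$ such that the following hold whenever $D_0=\mathrm{poly}(n)$ is a large enough power of two.*

1. *There are diffeomorphisms $S_{a,q}$ of $\mathbb R^{D_0}$, for $a\in[0,1]$ and $q\in\mathbb R^k$, with $S_{0,q}=\mathrm{Id}$. Both $S_{a,q}(x)$ and $S_{a,q}^{-1}(x)$ are explicit and $C$-Lipschitz in $(a,q,x)$.*
2. *For any times $1\le t'\le t''\le T$, there are explicit, $\mathrm{poly}(n)$-Lipschitz functions $\mathrm{key}:\mathbb R^{D_0}\to\mathbb R^k$ and $\mathrm{flag}:\mathbb R^{D_0}\to[0,C]$, with $\|\mathrm{key}(x)\|\le C$, such that*
$$\mathrm{flag}(x)<1\quad\Longrightarrow\quad\beta\big(S_{1,\mathrm{key}(x)}(x)\big)\le\epsilon/4.$$
3. *A polynomial-time algorithm, given $x$, returns $(\ell_{t'},\ell_{t''})$ whenever $\mathrm{flag}(x)>0$.*

The algorithms in Lemmas 5 and 6 need only polynomially many bits of their inputs.

## 4 A level that does not amplify perturbations

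Fix a power of two $N\ge\epsilon^{-2}$. A *block* is a register of dimension $D=ND_0$, divided into $N$ *parts* $x^1,\dots,x^N$. Put $K_j=jNk$ and
$$r=\frac1{n^3\sqrt{K_n}},\qquad r_0=\frac r{4(n+1)^2},\qquad\theta=rr_0,\qquad\lambda=\frac{r\rho}n,$$
where $\rho$ is the ratio between the scales of consecutive blocks.

We write $Q$ for polynomials in $n$ that do not depend on $\rho$, $\lambda$ or $D'$, and $\Pi$ for arbitrary polynomials in $n$. Both may change from line to line. Choose $\rho$ to be an inverse polynomial so small that $\rho Q\le1/n$ for each of the finitely many $Q$ that arise. Then choose $D'$ large enough for Lemmas 4 and 5.

Level $j$ acts on its own block $x$, the next block $w$, and two scratch registers $u_1,u_2\in\mathbb R^{D'}$. We use Lemma 4 with $K=K_j$ on $x$, and with $K=K_{j+1}$ on the other three registers. The *contents* of $w$ and of a scratch register $u$ are
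$$v=\rho\,\psi(w),\qquad s=(y,q)=C_0\,\psi(u)\in\mathbb R^{K_j}\times(\mathbb R^k)^N,$$
where $C_0$ is a large constant. To *add $b$ to $v$* means to add $Ab/\rho$ to $w$. To *add $b$ to $s$* means to add $Ab/C_0$ to $u$. These operations are defined everywhere, and have their literal effect near the lattice.

The level depends on two times $t',t''$, through Lemma 6, and on a switch $\tau\in[0,1]$. Put $\phi_0=\chi(8\tau)$, $\phi_1=\chi(4\tau)$ and $\phi_2=\chi(2\tau)$. Each of these is positive only when its predecessors equal 1. Define the *control*
$$c=\chi\Big(\frac{\beta(u_1)}\theta\Big)+\chi\Big(\frac{\beta(u_2)}\theta\Big)+\sum_{i=1}^N\mathrm{flag}(x^i).$$

The level is built from two kinds of maps, *exchanges* and *cores*. In their definitions, functions that are not differentiable at zero, such as $\beta$, occur only inside functions that are constant near zero. Hence all the maps are explicit.

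An **exchange** with radius $R$ and gate $g_0$ acts on $w$ and one scratch register. With $g=\bar\chi(4\beta(w)/\delta)\,g_0$ evaluated afresh each time, it does the following.

- Add $\chi(8g)\,\zeta_R(s)$ to $v$.
- Subtract $\chi(8g)\,\zeta_{4R}(v)$ from $s$.
- Add $\chi(2g)\,\zeta_R(s)$ to $v$.

We use three exchanges.

| exchange | register | $R$ | $g_0$ |
|---|---|---|---|
| $U$ | $u_1$ | $7r\rho$ | $\phi_0\,\bar\chi(8c)$ |
| $U_1$ | $u_1$ | $7r\rho$ | $\phi_0\,\bar\chi(\beta(u_1)/\theta)$ |
| $U_2$ | $u_2$ | $35r\rho$ | $\bar\chi(\beta(u_2)/\theta)$ |

The added vectors have norm $O(\rho n^{-3})$. So each operation is a step, and changes $g$ by $o(1)$. If $g=1$ throughout and $\|s\|_\infty,\|v\|_\infty\le R$, the exchange acts by
$$(s,v)\mapsto(-v,s).\tag{2}$$

**Lemma 7.** *At any input, an exchange or its inverse is either the identity on a neighborhood, or is* open*, meaning that $\beta(w)<\delta/2$ and $\beta(u)<2\theta$ throughout. When it is open,*
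$$\begin{pmatrix}\dot s'\\\dot v'\end{pmatrix}=J\begin{pmatrix}\dot s\\\dot v\end{pmatrix}+O(n^{-3})\big(\|\dot s\|+\rho\|\dot w\|+\rho Q\|\dot z\|\big).$$
*Here primes denote outputs, $z$ lists the variables on which $g_0$ depends, and each of the four blocks of the matrix $J$ has norm at most 1.*

**Proof.** If $g<1/8$ at the input, nothing moves nearby. Otherwise $g>0$ throughout, so the exchange is open and (1) applies.

First hold the three values of $g$ fixed. In each coordinate, the three operations have slopes $a_1,a_2,a_3\in[0,1]$, and
$$J=\begin{pmatrix}1-a_1a_2&-a_2\\a_1+a_3-a_1a_2a_3&1-a_2a_3\end{pmatrix}.$$
Suppose $a_1a_3>0$. Then $\chi(8g)=1$ in the second operation, and this coordinate of $s$ lies in $(-2R,2R)$ both before and after it. The amount subtracted is less than $4R$ in absolute value, so $a_2=1$. In every case, therefore, the entries of $J$ lie in $[-1,1]$. Since $\det J=1$, so do those of $J^{-1}$.

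The remaining terms are vectors of norm $O(\rho n^{-3})$ multiplied by $O(|\dot g|)$. At each stage, $|\dot g|\le C\|\dot w\|+C\|\dot s\|/\rho+Q\|\dot z\|$. ∎

The **core** $\Theta_i$, for $i=1,2$, acts on $x$ and $u_i$. It is specified by a *sensor* $\nu$, *triggers* $a_1,\dots,a_N$, and a function $\omega_0$. For $\Theta_1$,
$$\nu=\phi_1,\qquad a_l=\omega_0=\chi(2\phi_1).$$
For $\Theta_2$,
$$\nu(x)=\phi_2\sqrt{\|\psi(x)\|^2+(\beta(x)-\epsilon)_+^2},\qquad a_l=\chi\Big(\frac{\phi_2\beta_l}{2\epsilon}\Big),\qquad\omega_0(x)=1-\frac{\zeta_{3r}(\phi_2\|\psi(x)\|)}{\phi_2\|\psi(x)\|},$$
where $\beta_l^2=N^{-1}\sum_{m<l}\beta(x^m)^2$, and $0/0$ is read as 1.

Let $\Sigma_q$ replace $x^l$ by $S_{a_l,q_l}(x^l)$ for $l=1,\dots,N$ in turn, computing $a_l$ from the parts already replaced. This is a diffeomorphism, and it and its inverse are $C$-Lipschitz in $(x,q,\tau)$. Define
$$\mathbf k(x)=\chi\Big(\frac{\nu(x)}{3r}\Big)\big(\mathrm{key}(x^l)\big)_{l\le N},\qquad\bar x=\Sigma_{\mathbf k(x)}(x),$$
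$$\omega=\bar\chi\Big(\frac{\beta(\bar x)}{6\epsilon}\Big)\omega_0(\bar x),\qquad b(x)=(1-\omega)\psi(\bar x),\qquad E(x)=\bar x-\omega A\psi(\bar x).$$
The core will approximate $E$, which need not be injective. Note that $\|\omega\psi(\bar x)\|\le24\epsilon$. We record three facts.

**(F1)** If $\nu(x)\le3r$, then $\mathbf k(x)=0$, $\omega=0$, and $\Sigma_q(x)=x$ for every $q$.

**(F2)** If $\nu(x)\ge2r$, then $\nu(E(x))\ge2r$.

**(F3)** Suppose $\phi_i=1$ and all the flags of $x$ are less than 1. For $i=1$, $\beta(E(x))\le3\epsilon/4$ and $\psi(E(x))=0$. For $i=2$, $\beta(E(x))\le18\epsilon$ and $\|\psi(E(x))\|\le6r$.

For $\Theta_1$ these follow directly from Lemmas 4 and 6.

For $\Theta_2$, suppose some trigger is positive. The parts before the first such trigger are unchanged, so $\nu>\epsilon$ both before and after $\Sigma_q$. This gives (F1). It also shows that $\nu(x)\ge2r$ implies $\nu(\bar x)\ge2r$, which gives (F2) when $\omega=0$. When $\omega>0$, (1) gives $\phi_2\|\psi(E(x))\|\ge3r$, so (F2) holds again.

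For (F3), take the last $l$ with $\beta_l<4\epsilon$. Any later parts have trigger 1 and receive their full keys. So
$$\beta(\bar x)^2\le16\epsilon^2+\frac1N+\frac{\epsilon^2}{16}\le(6\epsilon)^2,$$
and the claim follows from (1).

Let $\kappa=\chi(\nu/r_0)$. We also need a much more gradual cutoff,
$$\gamma(\nu)=\frac2\nu\int_{\nu/2}^{\nu}\min\Big\{1,\Big(1+\frac1n\Big)\Big(1-\sqrt{2r_0/t}\Big)_+\Big\}\,dt.$$
It equals 0 for $\nu\le2r_0$ and 1 for $\nu\ge r$. It satisfies
$$\gamma(\nu)+2\nu\gamma'(\nu)\le1+1/n,\tag{3}$$
because the integrand does, and $\gamma$ is an average of rescalings of the integrand.

The core performs the following operations, each using the current values of the registers.

1. Add $(b(x),\mathbf k(x))$ to $s=(y,q)$.
2. Replace $x$ by $\Sigma_q(x)$.
3. Subtract $\psi(x)$ from $y$.
4. Add $\phi_0Ay$ to $x$.
5. Subtract $\phi_0(1-\kappa(x))\,A\,\zeta_{6C_0\theta}(y)$ from $x$.
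6. Subtract $\gamma(\nu(x))\,\psi(x)$ from $y$.
7. Subtract $\kappa(x)s/16$ from $s$, doing this $\lceil16\ln(1/\lambda)\rceil$ times.

Apart from the second operation, these are all steps. The last is performed $O(\log n)\le n$ times, so the core is $\Pi$-bi-Lipschitz. It is the identity when $\tau=0$.

**Lemma 8.** *Suppose a core has input $(x,u)$ with $\beta(u)<3\theta$, and output $(x',u')$.*

1. *The pair $(x',s')$ depends only on $(x,s,\tau)$, and $u'=u+A(s'-s)/C_0$. Also $x'=E(x)+O(\theta)$ and $\|s'\|_\infty\le\max\{\|s\|_\infty,r\rho\}$. If $\nu(x)\le r_0/2$, then $(x',u')=(x,u)$.*
2. *If only $u$ is perturbed, then $\|\dot x'\|\le C\|\dot s\|$. If also $\beta(x')<\delta$, then $\|D\psi(x')\dot x'\|\le(1+1/n)\|\dot s\|$.*
3. *Hold $u'$ fixed, perturb $\tau$, and perturb $x'$ by $A\dot e$, where $\dot e=0$ unless $\beta(x')<\delta$. Then the input satisfies*
$$\|\dot s\|\le(1+1/n)\|\dot e\|+Q|\dot\tau|,\qquad\|\dot x\|\le Q(\|\dot e\|+|\dot\tau|).$$

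**Proof.** The total change in $s$ is at most a constant at every stage. So (1) applies to $u$ throughout if $C_0$ is large. Initially $\|s\|<6C_0\theta$. There are two cases, each given by an open condition.

*Case $\nu(x)<3r$.* By (F1), the first three operations cancel. The rest give
$$x'=x+\phi_0\,\kappa(x+\phi_0Ay)\,Ay,\qquad s'=\Lambda(x')\,\big(y-\gamma(\nu(x'))\psi(x'),\ q\big),$$
where $\Lambda=(1-\kappa/16)^{\lceil16\ln(1/\lambda)\rceil}$. If $\kappa(x')=1$ then $\Lambda\le\lambda$, and otherwise $\gamma=0$. This gives Part 1. Part 2 follows from (1), since $\|y\|\,\|\kappa\|_L=O(\theta/r_0)=o(1/n)$.

For Part 3, write $s=s'/\Lambda+(\gamma\psi(x'),0)$ and first take $\dot\tau=0$. Where $\kappa$ has a nonzero derivative, $\gamma$ vanishes nearby, and
$$\|\dot s\|\le Cn\|s\|\,\|\dot e\|/r_0\le\|\dot e\|.$$
Elsewhere, $D\psi(x')A\dot e=\dot e$ and $\|\psi(x')\|\,|\dot\nu|\le2\nu\|\dot e\|$. So (3) gives $\|\dot s\|\le(1+1/n)\|\dot e\|$.

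*Case $\nu(x)>2r$.* Here $\phi_0=1$. The second operation produces a block $\tilde x=\bar x+O(\theta)$, and the fourth produces
$$\tilde x+A\big(y+b(x)-\psi(\tilde x)\big)=E(x)+O(\theta).$$
By (F2), $\kappa=\gamma=1$ near this point. So this point is $x'$, and $\|s'\|\le C\lambda$. This gives Part 1 and the first claim of Part 2.

If $\beta(x')<\delta$, we may apply (1) at $x'$, since $\|x'-\tilde x\|\le25\epsilon$. It gives
$$\psi(x')=y+b(x),$$
which proves the rest of Part 2. Let $y_6$ be the value of $y$ after the sixth operation. Then $\tilde x=x'-A(y_6+\psi(x'))$. This does not change when $x'$ moves by $A\dot e$ with $s'$ and $\tau$ fixed. Hence $\dot x=0$, $\dot q=0$ and $\dot y=\dot e$.

In both cases, undoing the seventh operation with $u'$ fixed perturbs $s$ by at most $Q(\|\dot e\|+|\dot\tau|)$. The inverses of the other six operations are $Q$-Lipschitz in all variables. Linearity now gives the remaining bounds in Part 3. ∎

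The **level** is the map
$$F=\big(U_2^{-1}\circ\Theta_2\circ U_2\big)\circ\big(U_1^{-1}\circ\Theta_1\circ U\big).$$
We call the factor containing $\Theta_1$ its *first half*, and the other factor its *second half*. The level is the identity when $\tau=0$, and it and its inverse are $\Pi$-Lipschitz in all variables.

From now on, $c$ denotes the control at the input of $F$, and primes denote outputs of $F$. We have $w=w'+Ae^+$ for some vector $e^+$, which vanishes locally unless $\beta(w)<\delta$. We measure a perturbation of a block by
$$[\dot x]_x=\mathbf 1\{\beta(x)<\delta\}\,\|D\psi(x)\dot x\|+\|\dot x\|/n.$$

**Lemma 9.**

1. *If $c<1$, the second half of $F$ does nothing.*
2. *If only $w$ is perturbed, then $[\dot x']_{x'}\le(1+C/n)\,\rho\,[\dot w]_w$.*
3. *Hold $u_1',u_2',w'$ fixed, and perturb $x'$ and $\tau$ as in Lemma 8, Part 3. Then*
$$\rho\|\dot e^+\|\le(1+C/n)\|\dot e\|+Q|\dot\tau|.$$
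*If $c<1$, then also $|\dot c|\le Q(\|\dot e\|+|\dot\tau|)$.*

**Proof.** First suppose $c<1$. Then all the flags of $x$ are less than 1, and Lemma 8 applies to both cores. If $\phi_1<1$, then $\phi_2=0$ and the second sensor vanishes. If $\phi_1=1$, then (F3) shows that the second sensor is $O(\theta)$. Either way $\Theta_2$ does nothing, which proves Part 1. So $F$ agrees locally with its first half.

For Part 2, Lemma 7 shows that the scratch content entering $\Theta_1$ satisfies $\|\dot s\|\le\rho[\dot w]_w$. Now apply Lemma 8, Part 2.

For Part 3, we invert by applying $U_1$, then $\Theta_1^{-1}$, then $U^{-1}$. The exchange $U_1$ does not depend on $x'$. It has a nonzero derivative in $\tau$ only when $\phi_0<1$, and then the core is the identity. So the registers entering $U^{-1}$ obey the bounds of Lemma 8, Part 3, and have $\rho\|\dot w\|\le Q|\dot\tau|$. Lemma 7 and $\rho Q\le1/n$ give the bound on $\dot e^+$. The bound on $\dot c$ follows because $c$ is $Q$-Lipschitz.

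Now suppose $c\ge1$. Then $U$ is locally the identity. So the block entering $\Theta_2$ does not depend on $w$, and a perturbation of $w$ reaches $x'$ only through $U_1^{-1}$, $U_2$ and $\Theta_2$, in that order. If $U_2$ is locally the identity, then $\dot x'=0$. Otherwise $U_2$ is open. Two applications of Lemma 7 give $\|\dot s\|\le\rho[\dot w]_w$ at the input of $\Theta_2$, and Lemma 8 gives Part 2.

In the inverse direction, a perturbation of $x'$ reaches $w$ only through $\Theta_2^{-1}$, $U_2^{-1}$ and $U_1$. If $U_2^{-1}$ is locally the identity, only the dependence of $U_1$ on $\tau$ contributes. Otherwise $U_2^{-1}$ is open, and Part 3 follows from Lemma 8 and two applications of Lemma 7. ∎

## 5 Following a line with a deep composition

**Proof (of Theor
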